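\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}

\title{Locating the Modes of a Gaussian Mixture Without Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give an elementary proof of the theorem of Zickert and Yarman that bounds
the distance between a mode of a Gaussian mixture and the means of its
components. The proof has three features: (1) It needs no lemmas, derivatives
or integrals, only the inequalities $e^t\geq 1+t$ and $\cosh t\geq 1+t^2/2$.
(2) It covers arbitrary positive definite covariances, with the original
constant. (3) It also locates the maxima of a mixture sampled on a grid.
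Sharpness follows in one line from $\cosh t\leq e^{t^2/2}$, which moreover
shows that the bound is attained in every dimension.
\end{abstract}

\section{Introduction}

A Gaussian mixture model (GMM) can have local maxima, or modes, at points where
none of its components is centred. Zickert and Yarman \cite[Theorem 4.4]{ZY19}
proved that every mode nevertheless lies within an explicit distance of some
mean, namely $\sqrt{n}\sigma$ for spherical components of variance $\sigma^2$
in $\R^n$. Their motivation was a greedy algorithm for signal decomposition,
which starts each new Gaussian at a peak of the smoothed residual.

The earlier proofs of such bounds that we know of all go through a Hessian, and
they are of two kinds. Those of the first kind average the Hessian over
directions. In \cite{ZY19} this is done by integration over the unit sphere,
with the help of three lemmas. Before that, Regev and Vijayaraghavan
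\cite[Section 6]{RV17} had used a random direction to exclude approximate
maxima far from the means of a spherical mixture. The second kind takes a trace
directly. Nguyen \cite[Section 2.1]{Ngu27} does so for mixtures with a common
covariance, after expressing the Hessian of the log-density through a posterior
covariance matrix.

We keep the idea of averaging over directions, but apply it to the values of
the mixture. Far from its mean, a Gaussian is smaller than its own average over
the $2n$ nearby points $x\pm he_i$. This property passes to sums, and it cannot
hold at a mode. Comparison with these $2n$ neighbours is the classical device
behind the discrete maximum principle, see e.g.\ \cite{CFL28}. Here it has two
advantages:
\begin{enumerate}
\item The whole theorem reduces to expanding a square and applying two scalar
inequalities.
\item The step $h$ need not tend to zero, so the same computation applies to
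sampled signals, which are the input of the algorithm in \cite{ZY19}.
\end{enumerate}

Section \ref{sec:problem} fixes the notation. In section \ref{sec:proof} we
prove the bound and its sharpness, and compare the proof with the earlier ones.
Section \ref{sec:further} contains two by-products, and section \ref{sec:conc}
concludes.

\section{Problem statement}\label{sec:problem}

Following \cite{ZY19}, we write covariance matrices as squares. A GMM on $\R^n$
is thus a finite sum
\begin{equation}\label{eq:gmm}
f=\sum_{m=1}^M g_m,\qquad
g_m(x)=a_m\exp\left\{-\tfrac12(x-x_m)^T\Sigma_m^{-2}(x-x_m)\right\},
\end{equation}
where $M\geq1$, $a_m>0$, $x_m\in\R^n$, and $\Sigma_m$ is symmetric positive
definite with smallest and largest eigenvalues $\sigma_{m,\min}$ and
$\sigma_{m,\max}$. A mode is a local maximum point, not necessarily strict. We
write $|\cdot|$ for the Euclidean norm and $e_1,\dots,e_n$ for the standard
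basis.

The problem is to place a ball around each $x_m$, with radius depending only on
$n$ and $\Sigma_m$, so that the balls together contain all modes of $f$.
Besides $e^t\geq1+t$, our only tool is
\begin{equation}\label{eq:cosh}
1+\frac{t^2}{2}\;\leq\;\cosh t\;\leq\;e^{t^2/2},\qquad t\in\R.
\end{equation}
Both halves are read off from $\cosh t=\sum_{k\geq0}t^{2k}/(2k)!$, the second
because $(2k)!\geq2^kk!$. The first half gives the bound, and the second gives
its sharpness.

\section{Proposed proof}\label{sec:proof}

\subsection{Distance from a mode to the means}

\begin{theorem}[Zickert and Yarman]\label{thm:main}
For every mode $x'$ of the GMM \eqref{eq:gmm}, some index $m$ satisfies
\[
|x'-x_m|\leq\sqrt{n}\,\sigma_{m,\max}^2\,\sigma_{m,\min}^{-1}.
\]
\end{theorem}

\begin{proof}
Translate so that $x'=0$. Fix $m$, and put $v=\Sigma_m^{-2}x_m$ and
$\sigma=\sigma_{m,\min}$. Expanding the square gives
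\[
\frac{g_m(y)}{g_m(0)}=e^{v^Ty-\frac12y^T\Sigma_m^{-2}y}
\geq e^{v^Ty}\,e^{-|y|^2/(2\sigma^2)}.
\]
Hence the average $\bar g_m(h)$ of $g_m$ over the $2n$ points $\pm he_i$
satisfies
\begin{equation}\label{eq:key}
\frac{\bar g_m(h)}{g_m(0)}
\geq e^{-h^2/(2\sigma^2)}\,\frac1n\sum_{i=1}^n\cosh(hv_i)
\geq\left(1-\frac{h^2}{2\sigma^2}\right)\left(1+\frac{h^2|v|^2}{2n}\right).
\end{equation}
If $m$ violates the claimed bound, then
$|v|\geq\sigma_{m,\max}^{-2}|x_m|>\sqrt n/\sigma$. The coefficient of $h^2$ in
the last product is then positive, so $\bar g_m(h)>g_m(0)$ for all small $h>0$.
If every $m$ violated the bound, summing over $m$ would show that, for all
small $h>0$, the average of $f$ over the points $\pm he_i$ exceeds $f(0)$. This
is impossible at a mode.
\end{proof}

The spherical case \cite[Corollary 4.5]{ZY19} follows, as does its refinement
for few components in \cite[equation (5)]{Ngu27}.

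\begin{cor}
If $\Sigma_m=\sigma I_n$ for all $m$, then every mode is within distance
$\sigma\sqrt{\min(n,M-1)}$ of some mean.
\end{cor}

\begin{proof}
Let $V$ be the affine hull of the means, so that $\dim V\leq\min(n,M-1)$.
Moving a point outside $V$ perpendicularly towards $V$ strictly increases every
$g_m$, so all modes lie in $V$. If $V$ is a point we are done. Otherwise apply
Theorem \ref{thm:main} to the restriction of $f$ to $V$.
\end{proof}

By a second Hessian computation, \cite[Proposition 4.6]{ZY19} shows that the
bound can be approached arbitrarily closely. Placing the means at the vertices
of a cube gives equality.\footnote{For $n=1$ this is the familiar borderline
case of two equal Gaussians at distance $2\sigma$. Products of mixtures have
been used before to construct examples with many modes, see \cite{EFR13}.}

\begin{prop}\label{prop:sharp}
For all $n\geq1$ and $\sigma>0$, there is a GMM with all $\Sigma_m=\sigma I_n$
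that has a mode at distance exactly $\sqrt n\sigma$ from each of its means.
\end{prop}

\begin{proof}
Take equal weights and the $2^n$ means $(\pm\sigma,\dots,\pm\sigma)$, all of
norm $\sqrt n\sigma$. The sum factors over the coordinates, and \eqref{eq:cosh}
gives
\[
f(\sigma t)=f(0)\prod_{i=1}^n e^{-t_i^2/2}\cosh t_i\leq f(0),
\qquad t\in\R^n. \qedhere
\]
\end{proof}

\subsection{Comparison to the Hessian argument}

The proof in \cite{ZY19} uses the second-order condition at a maximum, a
formula for the Hessian of a GMM, the integral of a power of a linear form over
the sphere, and the integral of a quadratic form over the sphere. Inequality
\eqref{eq:key} replaces all four. The two eigenvalue estimates are common to
both proofs.

The sphere integrals can also be removed by taking a trace, in the spirit of
\cite{Ngu27}. One then differentiates each component twice to obtain
\[
\Delta g_m(x)=\left(|\Sigma_m^{-2}(x-x_m)|^2
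-\operatorname{Tr}\Sigma_m^{-2}\right)g_m(x),
\]
and invokes $\Delta f(x')\leq0$. That variant is short too, and our proof is
its finite-difference counterpart. What we gain over it lies in the
prerequisites rather than the number of lines: both the differentiation and the
second-order condition disappear. As a result, the argument applies even at
points where the second-order condition fails, as it may at the peak of a
sampled signal.

\section{Further considerations}\label{sec:further}

Nothing in this section is needed for the proofs above.

\subsection{Maxima of sampled mixtures}

A maximum of $f$ on a grid need not be a critical point of $f$. The bound
survives if $\sigma_{m,\min}^2$ is lowered by half the squared grid spacing.

\begin{prop}\label{prop:grid}
Let $f$ be as in \eqref{eq:gmm} and let $0<h<\sqrt2\min_m\sigma_{m,\min}$. If
$f(x')\geq f(x'\pm he_i)$ for all $i$ and both signs, then some index $m$
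satisfies
\[
|x'-x_m|\leq\frac{\sqrt n\,\sigma_{m,\max}^2}{\sqrt{\sigma_{m,\min}^2-h^2/2}}.
\]
\end{prop}

\begin{proof}
We use the notation from the proof of Theorem \ref{thm:main}. By assumption
$\sum_m\bar g_m(h)\leq\sum_mg_m(0)$, so for some $m$ the last product in
\eqref{eq:key} is at most $1$. Multiplying out gives
$(\sigma^2-h^2/2)|v|^2\leq n$, and it remains to use
$|x_m|\leq\sigma_{m,\max}^2|v|$.
\end{proof}

\subsection{Equality with $2n$ components}

The examples in \cite[Proposition 4.6]{ZY19} converge to the mixture $f_0$ with
equal weights, $\Sigma_m=\sigma I_n$ and means $\pm\sqrt n\sigma e_i$. A
footnote there suggests, on numerical evidence, that the origin is a mode of
$f_0$. This turns out to depend on the dimension, which is why Proposition
\ref{prop:sharp} uses a cube.

\begin{prop}
The origin is a mode of $f_0$ if and only if $n\leq3$.
\end{prop}

\begin{proof}
Expanding the squares gives $f_0(\sigma t)=f_0(0)\,e^{-|t|^2/2}P(t)$, where
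\[
P(t)=\frac1n\sum_{i=1}^n\cosh(\sqrt n\,t_i)
=1+\sum_{k\geq1}\frac{n^{k-1}}{(2k)!}\sum_{i=1}^nt_i^{2k}.
\]
We have $\sum_it_i^{2k}\leq|t|^{2k}$ and
$(2k)!=2^kk!\cdot1\cdot3\cdots(2k-1)\geq2^kk!\,3^{k-1}$. For $n\leq3$, termwise
comparison therefore yields $P(t)\leq e^{|t|^2/2}$, so the origin is a global
maximum point. For $n\geq4$, the difference
\[
P(se_1)-e^{s^2/2}=\frac{n-3}{24}\,s^4+\mathcal O(s^6)
\]
is positive for all small $s\neq0$, so the origin is not a mode.
\end{proof}

\section{Conclusion}\label{sec:conc}

The bound of Zickert and Yarman and its optimality come from the two halves of
$1+t^2/2\leq\cosh t\leq e^{t^2/2}$. The lower estimate, averaged over $2n$
neighbouring points, proves the bound for general covariances and extends it to
sampled mixtures. The upper estimate, multiplied over the $n$ coordinates,
shows that equality occurs in every dimension.

\end{document}
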